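# The price of limited memory in linearly constrained nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian methods can run on a few stored vectors and on products with the constraint Jacobian. We prove that this economy costs evaluations, whatever the multiplier update, the safeguard, or the inner solver. Consider a smooth nonconvex objective with normalized Lipschitz constant and optimality gap, at most $\ell$ linear equality constraints with singular values in $[1,\kappa]$, and $n\ge\ell+C\epsilon^{-2}\log n$ variables. Every randomized method that keeps $M\ge n$ bits and accesses the constraints through matrix–vector products needs $\Omega(\min\{\kappa,(\ell^2/M)^{1/5}\}\,\epsilon^{-2})$ evaluations to bring both Euclidean KKT residuals below a small $\epsilon$, provided that the minimum exceeds a universal constant. A linearized penalty scheme with nearly linear memory needs $\kappa\epsilon^{-2}$ evaluations up to a logarithm, so it is nearly optimal among methods with at most $\ell^2/\kappa^5$ bits. Storing an $\ell\times\ell$ matrix lowers the count to $O(\ell+\epsilon^{-2})$. An analogous separation holds for a single augmented Lagrangian subproblem.

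**AMS MSC.** 65K05, 65Y20, 68Q17, 90C26, 90C30.

## 1 Introduction

This paper deals with the problem
$$\operatorname*{minimize}_x\quad f(x)\quad\text{subject to}\quad Ax=0,\tag{P}$$
where $f\colon\mathbb R^n\to\mathbb R$ is smooth but possibly nonconvex, and $A$ has at most $\ell$ rows and singular values in $[1,\kappa]$. Our main result is a lower bound, so it passes to every class of nonlinear programs that contains these problems.

Augmented Lagrangian methods (ALMs) can treat (P) without forming or factorizing $A$, which is one reason for their use on large problems [2, 3]. Their worst-case analysis, due to Birgin and Martínez [6] and extended to elastic safeguards by Birgin, De Marchi, and Mehlitz [5], pays for each subproblem separately. The price of each one grows with its ill-conditioning.

This looks wasteful. All subproblems share the same matrix, and a run of $\epsilon^{-2}$ evaluations has time to explore it completely when $\ell\le\epsilon^{-2}$. One may hope that better multiplier estimates, a better safeguard, or a limited-memory preconditioner would let the method pay for ill-conditioning only once. Classical oracle lower bounds cannot exclude this, because a method that stores $AA^\top$ does pay only once.

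**Contribution.** We show that, in the worst case, paying only once takes memory of nearly the size of $AA^\top$. Normalize $f$ as in Section 2.1, let $\epsilon$ be small, and let $n\ge\ell+C\epsilon^{-2}\log n$. Suppose that a randomized method keeps $M\ge n$ bits between evaluations and sees $A$ only through products. Theorem 5.1 states that it needs
$$\Omega\Bigl(\min\bigl\{\kappa,(\ell^2/M)^{1/5}\bigr\}\,\epsilon^{-2}\Bigr)$$
evaluations to find an $\epsilon$-approximate Karush–Kuhn–Tucker (KKT) point in the Euclidean norm, once the minimum exceeds a constant. No linear-span assumption is made, and the computations between evaluations are unrestricted.

Together with two elementary upper bounds, this gives the following picture for $\kappa\ge C$, up to logarithmic factors.

| Memory in bits | Worst-case number of evaluations |
|---|---|
| $n\le M\le\ell^2/\kappa^5$ | exactly of order $\kappa\epsilon^{-2}$ |
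| $M\ge n+\ell^2$ | at most of order $\ell+\epsilon^{-2}$ |

For a single subproblem with $\|A\|\le1$, penalty parameter $\upsilon$, and zero multiplier estimate, the same statements hold with $\upsilon^{-1/2}$ in place of $\kappa$. We do not determine the exact complexity between the two memory ranges.

**Outline.** Section 2 fixes the computational model and gives the upper bounds. Section 3 shows that a long product of random orthogonal matrices cannot be applied quickly with little memory. Section 4 constructs optimization problems that require many such applications, and Section 5 derives the lower bounds. Section 6 lists open questions.

### 1.1 Literature review

**Complexity of ALMs.** The total bounds in [5, 6] sum inner bounds of order $\upsilon^{-2}\varepsilon^{-2}$, where $\varepsilon$ is the inner tolerance. Under a regularity condition, Liu and O'Neill [13] obtain $\tilde O(\epsilon^{-3})$ for a method closely based on ALGENCAN. Liu, Deng, Wang, and Wen [12] obtain $O(\epsilon^{-2})$ iterations with a fixed penalty under uniform linear independence of the constraint gradients. Each of their iterations solves a linear system involving the Jacobian.

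**Oracle lower bounds.** Carmon, Duchi, Hinder, and Sidford [8] proved the $\Omega(\epsilon^{-2})$ bound for unconstrained problems. Bounds of order $\kappa\epsilon^{-2}$ for classes of first-order methods are known for consensus constraints [18] and for affinely constrained composite problems [14]. See [16] for recent sharp results on minimax problems. These results do not restrict memory. By Proposition 2.2, any such bound for (P) with large $\kappa$ requires $\ell\gtrsim\kappa\epsilon^{-2}$. Ours applies with far fewer constraints.

**Learning the matrix.** Karmarkar, O'Carroll, and Sidford [11] save matrix–vector products in matrix games by maintaining an explicit model of the matrix. They note that this does not immediately improve memory. Our result shows that storage is unavoidable for savings of this kind in (P).

**Memory lower bounds.** Following a question of Woodworth and Srebro [19], trade-offs between memory and queries were proved for nonsmooth convex minimization by Marsden, Sharan, Sidford, and Valiant [15], and strengthened in [7, 9]. In their instances, an answer shows a single row of a random matrix. Here all data are smooth and every answer involves all rows. We know of no earlier trade-off in this setting.

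**Origins of the techniques.** The memory model, and the idea of combining one large random matrix with a stream of fresh random vectors, come from [15]. The hidden chain and the soft projection in Section 4 follow [8]. Splitting a problem between the two ends of a path goes back to decentralized optimization [17, 18]. Removing stored information by playing several independent instances is a technique from cryptography [1, 10]. The new ingredients are the estimate in Lemma 3.1 and a smooth objective that reuses one small workspace $\epsilon^{-2}$ times.

### 1.2 Notation

Norms are Euclidean unless indicated otherwise, and $\log$ is the natural logarithm. The letters $c,C$ and the symbols $O,\Omega$ involve only universal constants. If $u$ is uniform on the unit sphere of a $d$-dimensional space and $e$ is a unit vector, then [4, Lem. 2.2]
$$\mathbb P(\langle u,e\rangle\ge s)\le e^{-ds^2/2}\qquad(s\ge0).\tag{1.1}$$

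## 2 Augmented Lagrangian framework

### 2.1 Foundations

Let $\mathcal F_n$ consist of the functions $f\colon\mathbb R^n\to\mathbb R$ with $1$-Lipschitz gradient and $f(0)-\inf f\le1$. Let $\mathcal P(n,\ell,\kappa)$ consist of the problems (P) in which $f\in\mathcal F_n$ and $A$ has at most $\ell\le n$ rows, full row rank, and singular values in $[1,\kappa]$. We call $x$ an *$(\epsilon,\delta)$-KKT point* if
$$\|\nabla f(x)+A^\top\lambda\|\le\epsilon\ \text{ for some }\lambda,\qquad\|Ax\|\le\delta.$$
A Lipschitz constant $L$ and a gap $\Delta$ are reduced to this case by scaling. In the results below, $\epsilon^{-2}$ then becomes $L\Delta\epsilon^{-2}$, and the condition $\delta\le\epsilon$ becomes $\delta\le\epsilon/L$.

For a penalty parameter $\upsilon>0$ and a multiplier estimate $\hat\lambda$, the augmented Lagrangian is
$$\mathcal L_\upsilon(x,\hat\lambda):=f(x)+\frac1{2\upsilon}\|Ax+\upsilon\hat\lambda\|^2 .$$
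An ALM finds an approximate stationary point of $\mathcal L_\upsilon(\cdot,\hat\lambda)$, updates $\upsilon$ and $\hat\lambda$, and repeats.

### 2.2 Methods with bounded memory

**Definition 2.1.** An *evaluation* at a query $(x,\lambda)$ returns $f(x)$, $\nabla f(x)$, $Ax$, and $A^\top\lambda$ exactly. An *$M$-bit method* has states $s_k\in\{0,1\}^M$ with $s_1=0$. At step $k$, it computes a query from $k$, $s_k$, and a random seed. It then computes $s_{k+1}$ from these data and the answer. Both maps are arbitrary measurable functions. The seed is independent of the problem, may be infinitely long, and can be reread for free. The output counts as a query.

The method may know the dimensions, the tolerances, and the parameters of the class. Between evaluations, the algorithms of [5, 6] keep a few vectors and scalars together with the workspace of the inner solver. With a gradient, conjugate gradient, or limited-memory quasi-Newton solver in finite precision, they are therefore $M$-bit methods with $M$ proportional to $n$ times the word length times the number of stored vectors. This holds for rigid and for elastic safeguards.

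### 2.3 Two ways of solving the subproblem

The following upper bounds use standard tools. We prove them to show that they hold in the model above.

**Proposition 2.2.** *Let $f\in\mathcal F_n$ and $\upsilon,\epsilon\in(0,1]$. Let $A$ have at most $\ell\le n$ rows and singular values in $[\sigma_-,\sigma_+]$, where $\sigma_-\ge0$ and $\sigma_+\ge1$. Put*
$$\chi:=\Bigl(\frac{\sigma_+^2+\upsilon}{\sigma_-^2+\upsilon}\Bigr)^{1/2},\qquad\Gamma:=\log\frac{2n\sigma_+}{\upsilon\epsilon}.$$
*A point with $\|\nabla_x\mathcal L_\upsilon(x,0)\|\le\epsilon$ and $f(x)\le f(0)+1$ can be found deterministically with either of the following resources:*

*(a) $O(\ell+\epsilon^{-2})$ evaluations and $O((n+\ell^2)\Gamma)$ bits;*

*(b) $O(\chi\epsilon^{-2}\Gamma)$ evaluations and $O(n\Gamma)$ bits.*

*Proof.* Write $\psi:=\mathcal L_\upsilon(\cdot,0)$. Its gradient has Lipschitz constant $L_\psi:=1+\sigma_+^2/\upsilon$. Linearizing $f$ at $x$ and adding $\frac12\|\cdot-x\|^2$ gives the step
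$$x^+=x-\nabla f(x)-A^\top\lambda,\qquad(AA^\top+\upsilon I)\lambda=A(x-\nabla f(x)).\tag{2.1}$$
This is a proximal gradient step, so
$$\psi(x^+)\le\psi(x)-\tfrac12\|x^+-x\|^2,\qquad\|\nabla\psi(x^+)\|\le2\|x^+-x\|.$$

Start at $0$, compute each $x^+$ to accuracy $\epsilon/(100L_\psi)$, and stop when the computed step has length at most $\epsilon/4$. The last point then has the required properties. Every earlier step lowers $\psi$ by at least $\epsilon^2/50$, so there are $O(\epsilon^{-2})$ steps. All magnitudes and inverse accuracies are $e^{O(\Gamma)}$, so $O(\Gamma)$ bits per entry suffice.

For (a), compute $AA^\top$ column by column with $2\ell$ evaluations and store it. Each step (2.1) then takes three evaluations.

For (b), solve the linear system in (2.1) by Nesterov's method with step size $1/(\sigma_+^2+\upsilon)$ and momentum $(\chi-1)/(\chi+1)$. Along each eigenvector, the error obeys a two-term linear recurrence whose characteristic roots have modulus at most $1-1/\chi$. Hence $O(\chi\Gamma)$ iterations suffice, and rounding errors are amplified by at most $O(\chi^2)$. Each iteration takes two evaluations. ∎

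## 3 Products of random orthogonal matrices

Let $Q_1,\dots,Q_N$ be independent Haar-distributed orthogonal $d\times d$ matrices, and put $Q:=Q_N\cdots Q_1$. A player may adaptively request forward products $Q_ja$ and backward products $Q_j^\top a$.

After finitely many requests, $Q_j$ is *known* on the subspace $D$ spanned by the arguments of its forward requests and the answers to its backward requests. Replacing $Q_j$ by $Q_jU$, with $U$ orthogonal and equal to the identity on $D$, changes no answer. Induction on the requests gives the following standard fact.

**(H)** *Given all answers so far, the matrices are independent, and $Q_j$ maps $D^\perp$ onto $(Q_jD)^\perp$ by a uniformly distributed isometry.*

We consider the following *game*.

1. The player makes preliminary requests.
2. The player receives an independent uniform unit vector $u$.
3. There are $N$ rounds. In each round, the player announces a guess in $\mathbb R^d$ and makes one forward and one backward request for every $j$. All answers arrive at the end of the round.

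The player wins if some guess lies within distance $1/2$ of $Qu$. Passing $u$ through the matrices one at a time is too slow by one round. The next lemma shows that other strategies are unlikely to do better.

**Lemma 3.1.** *Suppose that the preliminary requests leave each $Q_j$ known on a subspace of dimension at most $k-2N$, where $k\le d/(32N)$. Given the preliminary answers, the player wins with probability at most $e^{-d/(32N)}$.*

*Proof.* Put $\xi_0:=u$ and $\xi_j:=Q_j\xi_{j-1}$. For $1\le j\le N$, let $D_j$ be the subspace on which $Q_j$ is known after round $j-1$. Let $D_{N+1}$ be the span of the guesses. All these spaces have dimension at most $k$. Let $\Pi_j$ be the orthogonal projection onto $D_j$, and put
$$r_{-1}:=0,\qquad r_j:=\|\Pi_{j+1}\xi_j\|\quad(0\le j\le N).$$
A win implies $r_N^2\ge3/4$.

Let $\mathcal G_0$ be the $\sigma$-field generated by the preliminary answers. For $1\le j\le N$, let $\mathcal G_j$ be generated by $\mathcal G_0$ and the following data:

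- the vector $u$ and all answers of rounds $1,\dots,j-1$;
- the entire matrices $Q_1,\dots,Q_{j-1}$;
- the answers of $Q_{j+1},\dots,Q_N$ in round $j$.

These $\sigma$-fields increase, and $\xi_{j-1}$, $r_{j-1}$, and $D_{j+1}$ are $\mathcal G_j$-measurable. Under $\mathcal G_j$, the matrix $Q_j$ is known only on $D_j$. Thus (H) gives
$$\xi_j=m+\sqrt{1-r_{j-1}^2}\;\omega,\qquad m:=Q_j\Pi_j\xi_{j-1},\qquad\|m\|=r_{j-1},$$
where, given $\mathcal G_j$, the vector $\omega$ is uniform on the unit sphere of $H:=(Q_jD_j)^\perp$. The same representation holds for $j=0$, with $m=0$ and $H=\mathbb R^d$.

We compare $\omega$ with a standard Gaussian vector $g\in\mathbb R^d$. Write $\omega=g_H/\|g_H\|$, where $g_H$ is the projection of $g$ onto $H$. Then $\mathbb E[g\mid\omega]=(\mathbb E\|g_H\|)\,\omega$, and
$$\mathbb E\|g_H\|\ge\sqrt{\dim H-1}\ge\sqrt{d/2}.$$
For convex $\phi$, the function $s\mapsto\mathbb E\phi(s\omega)$ is even and convex, hence nondecreasing for $s\ge0$. Jensen's inequality therefore yields $\mathbb E\phi(s\omega)\le\mathbb E\phi(\sqrt{2/d}\,g)$ for $0\le s\le1$.

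Apply this to $\phi(y)=\exp(\gamma\|\Pi_{j+1}(m+y)\|^2)$ with $0<\gamma<d/4$. Evaluating the Gaussian integral, we obtain
$$\mathbb E\bigl[e^{\gamma r_j^2}\mid\mathcal G_j\bigr]\le\Bigl(1-\frac{4\gamma}d\Bigr)^{-k/2}\exp\Bigl(\frac{\gamma\,r_{j-1}^2}{1-4\gamma/d}\Bigr).$$
Choose $\gamma_j:=d/(4(N+2+j))$, so that $1-4\gamma_j/d=\gamma_j/\gamma_{j-1}$. The inequalities telescope to
$$\mathbb E\bigl[e^{\gamma_Nr_N^2}\mid\mathcal G_0\bigr]\le(\gamma_{-1}/\gamma_N)^{k/2}=2^{k/2}.$$
Since $\gamma_N\ge d/(16N)$, Markov's inequality bounds the winning probability by $2^{k/2}e^{-3d/(64N)}\le e^{-d/(32N)}$. ∎

We now give the player two kinds of help. The *advice* depends on the matrices but not on $u$, and it will represent the memory of a method. The *hint* is short but may depend on everything.

**Lemma 3.2.** *Let $d\ge128N^2$, and let $\mathcal A$ and $\mathcal I$ be finite sets. For each $(a,\iota)\in\mathcal A\times\mathcal I$, fix a deterministic strategy that makes at most $N$ preliminary requests to each matrix. Let $a^*\in\mathcal A$ be any measurable function of $(Q_1,\dots,Q_N)$. The probability that strategy $(a^*,\iota)$ wins for some $\iota\in\mathcal I$ is at most*
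$$|\mathcal A|^{256N^2/d}\;|\mathcal I|\;e^{-d/(32N)}.$$

*Proof.* Put $r:=\lfloor d/(128N^2)\rfloor\ge d/(256N^2)$. Fix $a$ and $\iota_1,\dots,\iota_r$. Play the strategies $(a,\iota_1),\dots,(a,\iota_r)$ one after another, on the same matrices and with independent vectors $u$. After each game, pass its vector through the $N$ matrices, which determines whether the game was won.

One game enlarges each known subspace by at most $N+2N+1\le4N$ dimensions. Lemma 3.1 therefore applies to every game with $k=4rN$, counting all earlier requests as preliminary. Hence all $r$ games are won with probability at most $e^{-rd/(32N)}$.

Let $X$ be the conditional probability, given the matrices, of the event in the statement. Then $\mathbb EX^r$ is the probability that this event occurs for each of $r$ independent vectors. Jensen's inequality and a union bound over $a,\iota_1,\dots,\iota_r$ give
$$(\mathbb EX)^r\le\mathbb EX^r\le|\mathcal A|\,|\mathcal I|^r\,e^{-rd/(32N)}.$$
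Taking $r$-th roots proves the claim. ∎

## 4 A family of hard problems

The variables are $x=(\zeta,y_1,\dots,y_{3N})$, with $\zeta\in\mathbb R^{n_0}$ and $y_j\in\mathbb R^d$. An instance is specified by

- orthogonal matrices $Q_1,\dots,Q_N$, with product $Q=Q_N\cdots Q_1$;
- orthonormal vectors $b_1,\dots,b_T\in\mathbb R^{n_0}$;
- unit vectors $u_1,\dots,u_T\in\mathbb R^d$.

Put $w_i:=Qu_i$. We call the $u_i$ *separated* if $\|u_i-u_j\|>1$ for all $i\ne j$.

### 4.1 The constraints

Put $W_j:=Q_{j-N}$ for $N<j\le2N$, and $W_j:=I$ otherwise. Define
$$(Ax)_j:=\tfrac{3N}2\,(y_{j+1}-W_jy_j)\qquad(1\le j<3N).$$
An orthogonal change of variables in each block turns this into a multiple of the difference matrix of a path. The singular values of $A$ are therefore $3N\sin(j\pi/(6N))$ for $1\le j<3N$, and they lie in $[1,3N]$. An evaluation of $Ax$ and $A^\top\lambda$ requires one forward and one backward product with each $Q_j$.

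The objective sees $y$ only through the two ends of the path,
$$p:=N^{-1/2}\sum_{j\le N}y_j,\qquad q:=N^{-1/2}\sum_{j>2N}y_j.$$
Both maps have norm one, and $q=Qp$ on $\ker A$. Since $\operatorname{dist}(x,\ker A)\le\|Ax\|$, we have
$$\|q-Qp\|\le2\|Ax\|.\tag{4.1}$$

### 4.2 The objective

The variable $\zeta$ acts as a clock. When it shows $t$, the objective pulls $p$ towards $u_t$. The clock can advance only after $q$ has come close to $w_t$. It then holds its new position without further help, which frees $p$ and $q$ for the next stage.

Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\Theta:=\max\theta'\ge1$ and $\varphi(s):=2+\arctan s$. Then $0<\varphi<4$, and $\varphi'\ge1/5$ on $[-2,2]$. We use the constants
$$\alpha:=\frac1{20\Theta},\quad\beta:=\frac{\alpha}{640\Theta},\quad\nu:=\frac\beta{30},\quad c_0:=\frac\nu2,\quad R:=\frac{24\Theta\sqrt T}{\nu}.$$
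Define the clock coordinates, the targets, and the gates by
$$z_i:=\langle b_i,\rho(\zeta)\rangle,\qquad\rho(\zeta):=\frac{\zeta}{\sqrt{1+\|\zeta\|^2/R^2}},$$
$$\pi_t(z):=\sum_{i=1}^t\sigma_i\prod_{j=i+1}^t(1-\sigma_j)\,u_i,\qquad\sigma_i:=\theta(z_i-1),$$
$$G_0:\equiv1,\qquad G_i(q):=\theta\bigl(2-8\|q-w_i\|^2\bigr).$$
Thus $G_i(q)=1$ if $\|q-w_i\|\le1/4$, and $G_i(q)=0$ if $\|q-w_i\|\ge1/2$. For $1\le t\le T$, let
$$F_t(z,p,q):=\alpha\sqrt{1+\|p-\pi_t(z)\|^2}-\sum_{i=1}^tE_i\,\varphi(z_i),\qquad E_i:=\theta(2z_i-1)+\beta G_{i-1}(q),$$
$$\bar f_t(x):=F_t(z,p,q)+\frac\nu2\|\zeta\|^2.$$

The objective is $\bar f_T$, and we write $F:=F_T$ and $\pi:=\pi_T$. The truncation $\bar f_t$ involves only $b_1,\dots,b_t$, $u_1,\dots,u_t$, and $w_1,\dots,w_{t-1}$. The definitions give the following locality property.

**(L)** *If $z_i<1/2$ for all $i>t$, and $\|q-w_i\|>1/2$ for all $t\le i<T$, then $\bar f_T=\bar f_t$ in a neighborhood of $x$.*

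**Lemma 4.1.** *Let the $u_i$ be separated. Then $\|\nabla^2\bar f_T\|\le L_0$ for a universal constant $L_0\ge1$, and $\bar f_T(0)-\inf\bar f_T\le9T$. Moreover:*

*(i) $\|\nabla_qF\|\le\alpha/20$ and $\|\nabla_y\bar f_T\|\le1$;*

*(ii) $-11\Theta\le\partial_{z_i}F\le0$;*

*(iii) $\partial_{z_i}F\le-\beta/5$ whenever $E_i\ge\beta$ and $|z_i|\le2$.*

*Proof.* Switch each index $i$ on independently with probability $\sigma_i$. Then $\pi$ is the expectation of $u_I$, where $I$ is the largest index that is on; the value is $0$ if none is on. Hence $\pi$ is affine in each $\sigma_j$, and for $j<k$,
$$\|\partial_{\sigma_j}\pi\|\le2\prod_{l>j}(1-\sigma_l),\qquad\|\partial_{\sigma_j}\partial_{\sigma_k}\pi\|\le2\prod_{l>j,\ l\ne k}(1-\sigma_l).$$
Since $\theta\ge0$ has a bounded second derivative, $(\theta')^2\le C\theta$. Consequently,
$$\sum_j\|\partial_{z_j}\pi\|^2\le C\sum_j\sigma_j\prod_{l>j}(1-\sigma_l)\le C,$$
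$$\sum_{j<k}\|\partial_{z_j}\partial_{z_k}\pi\|^2\le C\sum_{j<k}\sigma_j\sigma_k\prod_{l>j,\ l\ne k}(1-\sigma_l)\le C.$$
The two sums on the right are the probabilities that at least one index, and at least two indices, are on. Also $\|\partial_{z_j}^2\pi\|\le C$. Thus $\pi'$ and $\pi''$ are bounded in operator norm by universal constants, and so is the Hessian of the first term of $F$.

The terms $\theta(2z_i-1)\varphi(z_i)$ and $\beta\varphi(z_1)$ are separable with bounded derivatives. By separation, at most one of the gates $G_1,\dots,G_{T-1}$ is nonzero near any given point. Hence $\|\nabla^2F\|\le C$. As $\|\nabla G_i\|\le8\Theta$, we also get $\|\nabla_qF\|\le32\beta\Theta=\alpha/20$. Together with $\|\nabla_pF\|\le\alpha$, this proves (i).

Next,
$$\partial_{z_i}F=-E_i\varphi'(z_i)-2\theta'(2z_i-1)\varphi(z_i)+e_i,$$
where $e_i$ comes from the first term of $F$ and $|e_i|\le2\alpha\Theta=1/10$. We have $e_i=0$ unless $1<z_i<2$, and in that range $E_i\varphi'(z_i)\ge1/5$. This proves (ii) and (iii).

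By (ii), $\|\nabla_zF\|\le11\Theta\sqrt T$. Since $\|\rho'\|\le1$ and $\|\rho''\|\le C/R$, the chain rule bounds $\nabla^2\bar f_T$ by a universal constant. Finally, $\bar f_T(0)\le\alpha$ and $\bar f_T\ge-8T$. ∎

**Lemma 4.2.** *Let the $u_i$ be separated. Every $(c_0,c_0)$-KKT point of the problem with data $(\bar f_T,A)$ satisfies $z_T>2$.*

*Proof.* Let $B$ be the matrix with columns $b_i$. The constraints do not involve $\zeta$, so
$$\|\rho'(\zeta)B\nabla_zF+\nu\zeta\|\le c_0.\tag{4.2}$$
Lemma 4.1(ii) gives $\|\zeta\|\le12\Theta\sqrt T/\nu=R/2$. Put $s:=(1+\|\zeta\|^2/R^2)^{-1/2}$. Then $1\le s^{-2}\le5/4$ and $\rho'(\zeta)=s(I-\rho(\zeta)\rho(\zeta)^\top/R^2)$.

Take the component of the vector in (4.2) along $b_i$ and divide by $s$. This gives
$$|\partial_{z_i}F+\nu'z_i|\le\nu,\qquad\nu':=\frac\nu{s^2}-\frac{\langle z,\nabla_zF\rangle}{R^2}.\tag{4.3}$$
Since $|\langle z,\nabla_zF\rangle|\le11\Theta\sqrt T\,R/2\le\nu R^2/4$, we have $\nu'\in[3\nu/4,3\nu/2]$.

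If $z_i<-2$, then $\partial_{z_i}F+\nu'z_i<-3\nu/2$. If $|z_i|\le2$ and $E_i\ge\beta$, then $\partial_{z_i}F+\nu'z_i\le-\beta/5+3\nu=-3\nu$. Both contradict (4.3), so
$$E_i\ge\beta\quad\Longrightarrow\quad z_i>2.\tag{4.4}$$

As $E_1\ge\beta$, there is a largest index $t$ with $z_t\ge1$. Then $E_t\ge1$, so $z_t>2$ by (4.4). Thus $\sigma_t=1$ and $\sigma_j=0$ for $j>t$, which gives $\pi(z)=u_t$.

Suppose that $t<T$. For $\xi\in\mathbb R^d$, the direction $N^{-1/2}(0,\xi,W_1\xi,W_2W_1\xi,\dots)$ lies in $\ker A$ and has norm $\sqrt3\|\xi\|$. It changes $(p,q)$ by $(\xi,Q\xi)$. Testing approximate stationarity with these directions gives
$$\|\nabla_pF+Q^\top\nabla_qF\|\le\sqrt3\,c_0\le\alpha/20.$$
By Lemma 4.1(i),
$$\frac{\|p-u_t\|}{\sqrt{1+\|p-u_t\|^2}}=\frac{\|\nabla_pF\|}{\alpha}\le\frac1{10},$$
so $\|p-u_t\|\le1/8$. By (4.1), $\|q-w_t\|\le1/8+2c_0\le1/4$. Hence $G_t(q)=1$ and $E_{t+1}\ge\beta$. Now (4.4) gives $z_{t+1}>2$, contradicting the choice of $t$. ∎

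## 5 Complexity analysis

We can now prove the main result.

**Theorem 5.1.** *There are universal constants $c,C>0$ with the following property. Suppose that*
$$0<\epsilon\le c,\qquad n\ge\ell+C\epsilon^{-2}\log n,\qquad M\ge n,\qquad\Lambda:=\min\bigl\{\kappa,(\ell^2/M)^{1/5}\bigr\}\ge C.$$
*For every $M$-bit method, there is a problem in $\mathcal P(n,\ell,\kappa)$ with a $C^\infty$ objective such that, with probability at least $1-4/n$, none of the first $c\Lambda\epsilon^{-2}$ query points is an $(\epsilon,\epsilon)$-KKT point.*

*Proof.* After choosing the parameters, we compare the true run with a run against the truncated objectives. We then show that the latter spends at least $N$ evaluations on every stage.

▷ *Parameters.* Fix a universal constant $C_0$ with $C_0^5\ge36\cdot2^{16}$ and $C_0^2\ge18/c_0$. Put
$$N:=\Bigl\lfloor\frac\Lambda{C_0}\Bigr\rfloor,\quad d:=\Bigl\lfloor\frac{\ell}{3N}\Bigr\rfloor,\quad n_0:=n-3Nd,\quad T:=\Bigl\lfloor\frac{c_0^2}{9L_0\epsilon^2}\Bigr\rfloor,\quad K:=N(T-1).$$
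For suitable $c$ and $C$, we have $1\le N\le n$, $2\le T\le n$, $3N\le\kappa$, and $K\ge c\Lambda\epsilon^{-2}$. We also have
$$n_0\ge T+32R^2\log n.\tag{5.1}$$
From $\ell^2\ge C_0^5N^5M$ and $d\ge\ell/(6N)$, we obtain the first inequality in
$$d^2\ge2^{16}N^3M,\qquad d\ge128N^2\log n.\tag{5.2}$$
The second follows from the first, because $\ell\le n\le M$ implies $N\le M^{1/5}$, and $M^{2/5}\ge\log n$.

Draw the $Q_j$, the frame $(b_i)$, and the $u_i$ uniformly and independently. By (1.1) and (5.2), the $u_i$ are separated except with probability at most $T^2e^{-d/8}\le n^{-14}$.

Put $h:=L_0\epsilon/c_0$ and $f(x):=(h^2/L_0)\bar f_T(x/h)$. If the $u_i$ are separated, then $(f,A)\in\mathcal P(n,\ell,\kappa)$ by Lemma 4.1. If $x$ is an $(\epsilon,\epsilon)$-KKT point for $(f,A)$, then $x/h$ is a $(c_0,c_0)$-KKT point for $(\bar f_T,A)$. Rescaling queries and answers takes no memory, so we work with $\bar f_T$ from now on. We also fix the seed.

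▷ *The truncated run.* Run the method for $K$ steps with a counter $t$, initially $1$. If $t<T$ and the query satisfies $\|q-w_t\|\le1/2$, we say that it *opens gate $t$*, and we increase the counter by one. The query is then answered with $A$ and with the truncation indexed by the updated counter. The *stage* of a query is the value of the counter before the update.

The event that the $k$-th query has stage $t$, and the query itself on this event, are determined by the matrices, $b_1,\dots,b_t$, and $u_1,\dots,u_t$. Condition on these data and let $i>t$. Then $b_i$ is uniform on a sphere in a space of dimension at least $n_0-T$, and $w_i$ is uniform on the unit sphere of $\mathbb R^d$. Since $\|\rho(\zeta)\|\le R$, we obtain from (1.1), (5.1), and (5.2) that
$$\mathbb P(z_i\ge1/2)\le e^{-(n_0-T)/(8R^2)}\le n^{-4},\qquad\mathbb P(\|q-w_i\|\le1/2)\le e^{-d/8}\le n^{-16}.$$
There are at most $KT\le n^3$ pairs $(k,i)$. Except with probability $2/n$, every query of stage $t$ therefore satisfies
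$$z_i<1/2\quad\text{and}\quad\|q-w_i\|>1/2\qquad\text{for all }i>t.\tag{5.3}$$
On this event, (L) shows that each truncated answer equals the true answer. By induction on $k$, the two runs coincide.

▷ *Every stage is long.* For $t<T$, let $\mathcal B_t$ be the event that gate $t$ is opened by one of the first $N-1$ queries of stage $t$. Condition on all $b_i$ and on $u_1,\dots,u_{t-1}$, and assume that these $u_i$ are separated. The matrices and $u:=u_t$ remain independent and uniform. We show that $\mathcal B_t$ has conditional probability at most $n^{-2}$.

Let the advice be $a^*:=(k,s_k)$, where $k$ is the step at which gate $t-1$ is opened and $s_k$ is the state from which that query was computed. If $t=1$, or if this gate is never opened, put $a^*:=(1,s_1)$. The advice is a function of the matrices and does not depend on $u$. It ranges over a set $\mathcal A$ with $|\mathcal A|\le K2^M\le e^{2M}$.

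Restart the method from $a^*$ and answer $N$ queries with $(\bar f_t,A)$. On $\mathcal B_t$, this reproduces the truncated run up to the query that opens gate $t$. Hence one of these $N$ queries satisfies $\|q-Qu\|\le1/2$.

To turn the restarted run into a strategy, we must account for the dependence of $\bar f_t$ on the matrices through $w_1,\dots,w_{t-1}$. By separation, each query is within distance $1/2$ of at most one of these vectors. Record its index, or $0$ if there is none. The $N$ records form a hint in $\mathcal I:=\{0,\dots,t-1\}^N$.

For arbitrary $(a,\iota)\in\mathcal A\times\mathcal I$, define the following strategy.

1. Before seeing $u$, compute $w_{\iota_1},\dots,w_{\iota_N}$ by preliminary requests, skipping zero indices.
2. After seeing $u$, restart the method from $a$ and simulate one step per round. Announce the vector $q$ of the current query as the guess.
3. Compute $Ax$ and $A^\top\lambda$ from the requests of that round. In round $j$, answer for the objective with $\bar f_t$, after deleting every gate $G_i$ with $i\ge1$ and $i\ne\iota_j$.

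With the advice $a^*$ and the correct hint, this strategy reproduces the restarted run. So $\mathcal B_t$ implies that $(a^*,\iota)$ wins for some $\iota$. Lemma 3.2 and (5.2) bound its probability by
$$\exp\Bigl(\frac{512N^2M}d+N\log n-\frac d{32N}\Bigr)\le\exp\Bigl(-\frac d{64N}\Bigr)\le n^{-2}.$$

▷ *Conclusion.* With probability at least $1-4/n$, the $u_i$ are separated, (5.3) holds throughout, and no $\mathcal B_t$ occurs. Each completed stage then contains at least $N$ queries, so all $K=N(T-1)$ queries have stage less than $T$. By (5.3), they satisfy $z_T<1/2$. By Lemma 4.2, none is a $(c_0,c_0)$-KKT point.

This estimate holds for every seed. Averaging over seeds yields one separated instance with the asserted property. ∎

We now combine the lower bound with the upper bounds. In the two corollaries, $c$ and $C$ again denote suitable universal constants.

**Corollary 5.2.** *Let $0<\delta\le\epsilon\le c$, $\kappa\ge C$, and $n\ge\ell+C\epsilon^{-2}\log n$, and put $\Gamma:=\log(2n\kappa/\delta)$. Consider the optimal worst-case number of evaluations with which an $M$-bit method finds an $(\epsilon,\delta)$-KKT point on $\mathcal P(n,\ell,\kappa)$ with probability at least $1/2$.*

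*(i) If $Cn\Gamma\le M\le\ell^2/\kappa^5$, it lies between $c\kappa\epsilon^{-2}$ and $C\kappa\epsilon^{-2}\Gamma$.*

*(ii) If $M\ge C(n+\ell^2)\Gamma$, it is at most $C(\ell+\epsilon^{-2})$.*

*Proof.* The lower bound is Theorem 5.1. For the upper bounds, apply Proposition 2.2 with $\upsilon=\delta/3$, noting that $\chi\le\kappa$. The resulting point satisfies $f(x)-\inf f\le2$, hence $\|\nabla f(x)\|\le2$. The multiplier $\lambda:=Ax/\upsilon$ satisfies $\|\nabla f(x)+A^\top\lambda\|\le\epsilon$. Therefore $\|\lambda\|\le\|A^\top\lambda\|\le3$, and $\|Ax\|\le\delta$. ∎

**Example 5.3.** Fix $\eta\in(0,1]$. Take $\delta=\epsilon$, $\ell=\lfloor\epsilon^{-2}\rfloor$, the smallest admissible $n$, and $\kappa=n^{\eta/5}$. Then $n$ is of order $\epsilon^{-2}\log(1/\epsilon)$. As $\epsilon\to0$, a method with $O(n^2)$ bits solves every problem in the class with $O(\epsilon^{-2})$ evaluations. Every method with $n^{2-\eta}$ bits needs $\epsilon^{-2-2\eta/5}$ evaluations, up to a logarithmic factor.

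The next result concerns the inner iteration count on which the total bounds of [5, 6] are built.

**Corollary 5.4.** *Let $\epsilon$, $n$, and $M$ satisfy the first three conditions of Theorem 5.1, and suppose that $\Lambda:=\min\{\upsilon^{-1/2},(\ell^2/M)^{1/5}\}\ge C$. For every $M$-bit method, there are $f\in\mathcal F_n$ and a constraint matrix with at most $\ell$ rows and norm at most $1$ such that, with probability at least $1-4/n$, none of the first $c\Lambda\epsilon^{-2}$ query points satisfies $\|\nabla_x\mathcal L_\upsilon(x,0)\|\le\epsilon$.*

*Proof.* Use the instances $(f,A)$ from the proof of Theorem 5.1 with $\kappa=\upsilon^{-1/2}$, and take the constraint matrix $A/(3N)$. Suppose that $\|\nabla_x\mathcal L_\upsilon(x,0)\|\le\epsilon$. Then $\lambda:=Ax/(9N^2\upsilon)$ satisfies $\|\nabla f(x)+A^\top\lambda\|\le\epsilon$.

The vector $A^\top\lambda$ has only $y$-components, and Lemma 4.1(i) gives $\|\nabla_yf\|\le\epsilon/c_0$. Hence $\|\lambda\|\le2\epsilon/c_0$ and
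$$\|Ax\|\le\frac{18N^2\upsilon}{c_0}\,\epsilon\le\frac{18}{c_0C_0^2}\,\epsilon\le\epsilon.$$
Thus $x$ is an $(\epsilon,\epsilon)$-KKT point for $(f,A)$, and Theorem 5.1 applies. ∎

For these subproblems, Proposition 2.2 gives $O(\upsilon^{-1/2}\epsilon^{-2}\Gamma)$ evaluations with nearly linear memory. With a stored matrix it gives $O(\ell+\epsilon^{-2})$ evaluations, independently of $\upsilon$.

**Remark 5.5.** The proof uses only that the answer about $f$ is determined by $f$ near the query point. The lower bounds therefore remain valid if each evaluation also returns $\nabla^2f(x)$. This covers matrix-free truncated Newton solvers.

**Remark 5.6.** The stopping test in [5, 6] measures feasibility in the maximum norm and also accepts a certificate of infeasibility. That certificate requires $\|A^\top Ax\|\le\delta_{\rm low}\le\delta<\|Ax\|_\infty$, which is impossible on $\mathcal P(n,\ell,\kappa)$ because $\|A^\top Ax\|\ge\|Ax\|$. Theorem 5.1 thus applies to that test whenever $\delta\le\epsilon/\sqrt\ell$. The upper bounds depend on $\delta$ only through $\Gamma$. We make no claim for larger maximum-norm tolerances.

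## 6 Conclusions

For nonconvex problems with linear constraints in high dimension, the evaluation complexity depends on the available memory. A method that stores $AA^\top$ pays for the constraints once. A method with at most $\ell^2/\kappa^5$ bits pays a factor of order $\kappa$ throughout its run in the worst case. No rule for multiplier estimates, safeguards, or penalty parameters changes this, and a linearized penalty scheme is already optimal in that range up to a logarithm.

Three questions remain open. The first is the complexity between $\ell^2/\kappa^5$ and $\ell^2$ bits. The second is whether the condition $n\gtrsim\epsilon^{-2}\log n$, which we use to hide the clock, can be weakened. The third is whether a similar separation holds for convex objectives, where our construction does not apply.
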